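\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\magnp}{\mathsf{Mag}_{+}}
\newcommand{\wg}{\mathsf{wg}}
\newcommand{\wgp}{\mathsf{wg}_{+}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{ex}[defn]{Example}

\begin{document}

\title[Optimal stability exponents for maximum diversity weighting]
{Optimal stability exponents for maximum diversity weighting and invariants of periodic time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum diversity weighting is a measure attached to each compact subset of $\bR^d$, and its integrals against smooth functions have been proposed as invariants of periodic time series.
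These integrals are known to be H\"older continuous with exponent $1/2$ in the Hausdorff distance.
This article determines the optimal exponent, which turns out to depend on the dimension.
In the plane, moving an arbitrary compact set by $\delta$ changes the integral of a $C^2$ function by only $O(\delta\log^2(1/\delta))$.
In every dimension $d\geq3$, the exponent $1/2$ cannot be improved for any nonconstant test function.
For time series, the exponent in the known convergence rate therefore doubles, up to logarithms, when two delay coordinates are used.
With three coordinates the exponent $1/2$ is attained by smooth signals whose delay curves nearly retrace themselves, while for an embedded delay curve in any dimension the sharp rate is $\delta+f^{-2}$, where $\delta$ is the noise level and $f$ the sampling frequency.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

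Magnitude \cite{Leinster2013} and maximum diversity \cite{Meckes2013} measure the size of a metric space through the similarity $e^{-d(x,y)}$ of its points.
The maximum diversity of a compact set $A\subset\bR^d$ is the total mass of a nonnegative measure $\wgp(A)$, which So \cite{So} named the maximum diversity weighting, or m.d.\ weighting.
Its normalization is the maximizing measure studied by Leinster and Roff \cite{LeinsterRoff2021}.
Finding it is an obstacle problem of order $d+1$, and even for disks and three-dimensional balls the solution is recent \cite{Dajani}.

The total mass is very stable.
It is locally Lipschitz in the Hausdorff distance $d_H$, by the arguments of Meckes \cite{Meckes2013}, and Hiyoshi \cite{Hiyoshi} obtained a Lipschitz bound for the logarithm of magnitude on all finite spaces with nonnegative weighting.
Less is known about how the mass is distributed.
Yoshinaga \cite{Yoshinaga} proved approximate continuity results for magnitude and weighting when the number of points is fixed.
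Without such a restriction, the best estimate for $\wgp$ that we know is the one in \cite{So}: for smooth $\varphi$ and compact subsets $A,B$ of a fixed ball,
\begin{equation}\label{eq:known}
\left|\int\varphi\,d\wgp(A)-\int\varphi\,d\wgp(B)\right|\leq C_\varphi\, d_H(A,B)^{1/2}.
\end{equation}
In that article the integrals are evaluated on time-delay embeddings, in dimension $2$ for synthetic signals and mainly in dimension $3$ for electrocardiograms, and \eqref{eq:known} is their guarantee against noise.

Is the square root a property of these invariants, or only of the proof?
It comes from a convexity argument which takes no account of the ambient space, and it is absent when $\varphi=1$.
The answer is different in the two dimensions just mentioned.
Writing $\delta$ for the Hausdorff distance or the noise level, this article proves the following.
\begin{itemize}
\item For $d=2$, the left side of \eqref{eq:known} is at most $C\|\varphi\|_{C^2}\,\delta\log^2(1/\delta)$ (Proposition \ref{prop:plane}).
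Nothing is assumed about the regularity or cardinality of the sets.
For test functions of class $C^\alpha$ with $0<\alpha\leq2$, the optimal exponent is $\alpha/2$, up to logarithms (Corollary \ref{cor:holder} and Example \ref{ex:polygon}).
\item For $d\geq3$ and every nonconstant $\varphi$, the exponent in \eqref{eq:known} is optimal.
The left side can be of order $\sqrt{\delta/\log(1/\delta)}$ if $d=3$, and of order $\sqrt\delta$ if $d\geq4$ (Proposition \ref{prop:lower}).
\item Both behaviors occur for periodic time series (Corollary \ref{cor:series} and Proposition \ref{prop:retrace}).
If the delay curve is embedded and $C^2$, the error in any dimension is $O(\delta+f^{-2})$ at sampling frequency $f$ (Proposition \ref{prop:embedded}).
This is sharp, and improves the rate $O((\delta+f^{-1})^{1/2})$ of \cite{So}.
\end{itemize}

Section \ref{sec:background} fixes notation and collects the known facts that we use.
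Section \ref{sec:plane} proves the planar estimate, and Section \ref{sec:optimality} the lower bounds.
Time series are treated in Section \ref{sec:series}, with the longer proofs in Appendix \ref{sec:proofs}.
Table \ref{tab:symbols} lists the recurring symbols.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\hline
symbol & name & reference\\ \hline\hline
$K$, $Z\nu$ & similarity kernel, potential of $\nu$ & Section \ref{sec:background}\\ \hline
$\wgp$, $\magnp$ & m.d.\ weighting, maximum diversity & Definition \ref{def:wgp}\\ \hline
$\wg(S;\varphi)$ & $\varphi$-weighting of a finite set & Definition \ref{def:phi}\\ \hline
$\|\cdot\|_*$ & dilation-invariant Sobolev norm & equation \eqref{eq:star}\\ \hline
$h_r$, $\omega_r$ & smoothed potential, its nonlinearity at scale $r$ & equation \eqref{eq:omega}\\ \hline
\end{tabular}
\caption{Recurring symbols.}
\label{tab:symbols}
\end{table}

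\section{Background on maximum diversity}
\label{sec:background}

Compact sets are nonempty, $B(z,r)$ is a closed ball, and $B_R=B(0,R)$.
The norm $\|\varphi\|_{C^2}$ is the supremum of $\varphi$ and its derivatives up to order $2$ in absolute value.
Put $K(x)=e^{-|x|}$.
For a compactly supported signed measure $\nu$ on $\bR^d$ we write
\begin{equation*}
\langle\nu,g\rangle=\int g\,d\nu,\qquad Z\nu=K*\nu,\qquad\|\nu\|_{\cW}^2=\langle\nu,Z\nu\rangle,\qquad\nu_x=\nu(\{x\}).
\end{equation*}
The Fourier transform of $K$ is a positive multiple of $(1+|\xi|^2)^{-(d+1)/2}$.
Hence $\|\cdot\|_\cW$ is a multiple of the norm of $H^{-(d+1)/2}(\bR^d)$ \cite{Meckes2015}, and
\begin{equation}\label{eq:duality}
|\langle\nu,g\rangle|\leq C_d\,\|\nu\|_{\cW}\,\|g\|_{H^{(d+1)/2}}.
\end{equation}
We set $\nabla K(0)=0$ and define $\nabla Z\nu=(\nabla K)*\nu$ at every point.
Thus an atom at $x$ does not contribute to $\nabla Z\nu(x)$.

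A function $g$ on a convex set is \textbf{$c$-semiconcave} if $g(x)-\frac c2|x|^2$ is concave.
The kernel $K$ is $1$-Lipschitz and $1$-semiconcave, and $|\nabla^jK(x)|\leq C_j|x|^{1-j}e^{-|x|/2}$ for $j\geq1$ and $x\neq0$.
A Lipschitz semiconcave function remains semiconcave after composition with a closed $C^2$ curve.

\subsection{M.d.\ weighting}

\begin{defn}\label{def:wgp}
The \textbf{m.d.\ weighting} $\wgp(A)$ of a compact set $A\subset\bR^d$ is the nonnegative measure $\mu$ on $A$ such that
\begin{equation*}
Z\mu\geq1\ \text{ on }A,\qquad Z\mu=1\ \text{ on }\supp\mu.
\end{equation*}
Its total mass is the \textbf{maximum diversity} $\magnp(A)$.
\end{defn}

The measure constructed in \cite[\S3.2]{So} has these properties; see also \cite{LeinsterRoff2021}.
There is no other, since two such measures satisfy
$\|\mu-\mu'\|_\cW^2=\langle\mu,1-Z\mu'\rangle+\langle\mu',1-Z\mu\rangle\leq0$.
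Evaluating $Z\mu$ at a point of the support gives $1\leq\magnp(A)\leq e^{\diam A}$.
The definition also shows that
\begin{equation}\label{eq:absorb}
A\subset B\ \text{ and }\ Z\wgp(A)\geq1\text{ on }B\quad\Rightarrow\quad\wgp(B)=\wgp(A).
\end{equation}
The estimate \eqref{eq:known} is obtained from \eqref{eq:duality} and the following result.

\begin{prop}[{\cite[Proposition 20]{So}}]\label{prop:So}
For compact sets $A,B\subset\bR^d$,
\begin{equation*}
\|\wgp(A)-\wgp(B)\|_\cW\leq4\sqrt2\,\magnp(A\cup B)\,d_H(A,B)^{1/2}.
\end{equation*}
\end{prop}

\subsection{Finite case}

For finite sets, Definition \ref{def:wgp} is the optimality condition of a quadratic program.
We will differentiate its solution using a standard lemma.

\begin{lem}\label{lem:qp}
Let a positive definite matrix $Z(t)$ and a vector $g(t)$ be Lipschitz in $t\in[0,1]$.
Let $w(t)$ be the unique vector with $w\succeq0$, $Zw\succeq g$ and $w\cdot(Zw-g)=0$.
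Then $w$ is Lipschitz, and for almost every $t$,
\begin{equation*}
\dot w_i=0\ \text{ if }w_i=0,\qquad (Z\dot w)_i=\dot g_i-(\dot Zw)_i\ \text{ if }w_i>0.
\end{equation*}
\end{lem}

\begin{proof}
The vector $w$ is the minimizer of $w\cdot Zw-2g\cdot w$ over $w\succeq0$.
If primes denote values at a second time, then $(w-w')\cdot\big((Zw-g)-(Z'w'-g')\big)\leq0$, so
\begin{equation*}
(w-w')\cdot Z(w-w')\leq(w-w')\cdot\big(g-g'-(Z-Z')w'\big).
\end{equation*}
Since $Z$ is uniformly positive definite, $w$ is bounded and Lipschitz.
Consider $t\in(0,1)$ at which $Z$, $g$ and $w$ are differentiable.
If $w_i(t)=0$, then $t$ is a minimum of $w_i$.
If $w_i(t)>0$, then $(Zw)_i=g_i$ near $t$.
\end{proof}

The test function will enter through the following variant of the weighting, which is the usual one when $\varphi=1$.

\begin{defn}\label{def:phi}
The \textbf{$\varphi$-weighting} $\wg(S;\varphi)$ of a finite set $S\subset\bR^d$ is the unique signed measure $\nu$ on $S$ with $Z\nu=\varphi$ on $S$.
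\end{defn}

\section{Stability of m.d.\ weighting in the plane}
\label{sec:plane}

In this section $d=2$, and the positive constants $C,c$ depend only on $R$.
In Sections \ref{subsec:pointwise}--\ref{subsec:level} we fix a finite set $S\subset B_R$ and a function $\varphi$ with $\|\varphi\|_{C^2}\leq1$, and put $\nu=\wg(S;\varphi)$.

\paragraph{\textbf{Outline}}
Suppose that $S$ is the support of an m.d.\ weighting $\mu$, and let $h=Z\mu$.
When the points move at unit speed, the difficult part of the derivative of $\langle\mu,\varphi\rangle$ is bounded by $\sum_{x\in S}|\nu_x||\nabla h(x)|$.
The total variation of $\nu$ is not bounded for general $S$, but we show that it is bounded on every ball in which $S$ lies along a nearly straight curve.
Since $S$ is contained in the level set $\{h=1\}$, such balls are available unless $\nabla h$ is small.
In the plane, the smallness of $\nabla h$ pays for the number of balls needed.

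\subsection{Pointwise bounds for $\varphi$-weighting}
\label{subsec:pointwise}

We test the equation $Z\nu=\varphi$ against $\nu$ with the weight $1/|x|$, and pass to logarithmic coordinates.
This device is due to Mayboroda and Maz'ya \cite{MM2009,MM2014}, who used it to bound derivatives of polyharmonic functions in arbitrary domains.
Our operator $Z^{-1}$ is nonlocal, and we obtain the positivity that the method requires from a power series.

For $x,y\in\bR^2\setminus\{0\}$ and a smooth function $g$ on $\bR^2\setminus\{0\}$, put
\begin{gather}
L(x,y)=|x|+|y|-|x-y|,\qquad M(x,y)=\left(\frac1{|x|}+\frac1{|y|}\right)L(x,y),\nonumber\\
\|g\|_*^2=\sum_{j=0}^2\int_{\bR^2}|x|^{2j-2}\,|\nabla^jg(x)|^2\,dx.\label{eq:star}
\end{gather}

\begin{lem}\label{lem:kernel}
The kernels $L$ and $M$ are positive semidefinite.
Let $\sigma$ be a finitely supported signed measure on $\bR^2\setminus\{0\}$, and $Q(\sigma)=\sum_{x,y}\sigma_x\sigma_yM(x,y)$.
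Then
\begin{equation*}
\Big(\sum_x\sigma_x\Big)^2+\Big|\sum_x\sigma_x\frac x{|x|}\Big|^2\leq Q(\sigma),
\qquad
|\langle\sigma,g\rangle|\leq C\,Q(\sigma)^{1/2}\|g\|_*.
\end{equation*}
\end{lem}

\begin{proof}
Identify $\bR^2\setminus\{0\}$ with the group $\bR\times(\bR/2\pi\bZ)$ by $x\mapsto(\log|x|,\arg x)$, and let $(t,\theta)$ be the difference of the coordinates of $x$ and $y$.
By the law of cosines,
\begin{equation*}
|x-y|=(|x|+|y|)\sqrt{1-q},\qquad q=\sech^2(t/2)\cos^2(\theta/2).
\end{equation*}
For $0\leq q\leq1$ we have $1-\sqrt{1-q}=\sum_{n\geq1}b_nq^n$, with $b_1=1/2$ and $b_n\geq cn^{-3/2}$.
Since $(|x|+|y|)^2/(|x||y|)=4\cosh^2(t/2)$, it follows that
\begin{equation*}
M=1+\cos\theta+\sum_{n\geq1}4b_{n+1}\,k_n,\qquad k_n(t,\theta)=\sech^{2n}(t/2)\cos^{2n+2}(\theta/2).
\end{equation*}
The functions $\sech(t/2)$ and $\cos^2(\theta/2)=(1+\cos\theta)/2$ are positive definite, and so is each $k_n$.
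This proves that $M$ is positive semidefinite, and the term $1+\cos\theta$ gives the first inequality.
The kernel $L$ is the product of $M$ and $\int_0^\infty e^{-s/|x|}e^{-s/|y|}\,ds$, so it is positive semidefinite too.

Each $k_n$ is integrable and $\widehat{k_n}\geq0$ on $\bR\times\bZ$.
Integrating over $\bR\times[-\pi,\pi]$, we have $\int k_n\geq c/n$ and $\int(t^2+\theta^2)k_n\leq C/n^2$.
From $\cos s\geq1-s^2/2$ we get $\widehat{k_n}(\xi)\geq c/n$ whenever $n\geq C(1+|\xi|^2)$.
Summing over these $n$ and applying Fourier inversion,
\begin{equation*}
Q(\sigma)\geq c\int_{\bR\times\bZ}(1+|\xi|)^{-3}\,|\widehat\sigma(\xi)|^2\,d\xi.
\end{equation*}
The norm $\|\cdot\|_*$ is equivalent to the $H^2$ norm on the cylinder, which dominates the $H^{3/2}$ norm.
The second inequality follows by Cauchy--Schwarz.
\end{proof}

\begin{lem}\label{lem:pointwise}
For every $z\in S$ and every smooth $g$ vanishing near $z$,
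\begin{equation*}
|\nu_z|\leq C,\qquad|\nabla Z\nu(z)|\leq C,\qquad|\langle\nu,g\rangle|\leq C\,\|g(z+\cdot)\|_*.
\end{equation*}
\end{lem}

\begin{proof}
Translate so that $z=0$, and fix a smooth compactly supported $\zeta$ equal to $1$ on $B_{2R}\supset S$.
By \eqref{eq:duality}, $\|\nu\|_\cW^2=\langle\nu,\zeta\varphi\rangle\leq C\|\nu\|_\cW$, so $\|\nu\|_\cW\leq C$.

For $x\in S\setminus\{0\}$ let $\sigma_x=e^{-|x|}\nu_x$.
Multiplying $Z\nu(x)=\varphi(x)$ by $e^{|x|}$ and subtracting $Z\nu(0)=\varphi(0)$ eliminates $\nu_0$ and gives
\begin{equation*}
\sum_{y\neq0}\sigma_y\big(e^{L(x,y)}-1\big)=e^{|x|}\varphi(x)-\varphi(0).
\end{equation*}
Multiply by $2\sigma_x/|x|$, sum over $x\neq0$ and symmetrize:
\begin{equation}\label{eq:tested}
\sum_{x,y}\sigma_x\sigma_y\,M(x,y)\sum_{n\geq0}\frac{L(x,y)^n}{(n+1)!}
=2\sum_x\sigma_x\frac{e^{|x|}\varphi(x)-\varphi(0)}{|x|}.
\end{equation}
By Lemma \ref{lem:kernel} and the Schur product theorem, the left side is at least $Q(\sigma)$.
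On the right, $e^{|x|}\varphi(x)-\varphi(0)=\varphi(0)|x|+\nabla\varphi(0)\cdot x+F(x)$, where
\begin{equation*}
F=(e^{|x|}-1-|x|)\varphi+|x|\big(\varphi-\varphi(0)\big)+\big(\varphi-\varphi(0)-\nabla\varphi(0)\cdot x\big).
\end{equation*}
On $\supp\zeta$ we have $|\nabla^jF|\leq C|x|^{2-j}$ for $j\leq2$.
Hence $G=\zeta e^{-|x|}F/|x|$, with $G(0)=0$, satisfies $|\nabla^jG|\leq C|x|^{1-j}$ for $j\leq2$.
It has bounded norm in $W^{2,4/3}(\bR^2)$, which embeds in $H^{3/2}(\bR^2)$, so $|\langle\nu,G\rangle|\leq C$ by \eqref{eq:duality}.
The other two terms are covered by the first inequality of Lemma \ref{lem:kernel}.
Thus \eqref{eq:tested} gives $Q(\sigma)\leq CQ(\sigma)^{1/2}+C$, that is, $Q(\sigma)\leq C$.

The three claims now follow from Lemma \ref{lem:kernel} and
\begin{equation*}
\nu_0=\varphi(0)-\sum_x\sigma_x,\qquad\nabla Z\nu(0)=\sum_x\sigma_x\frac x{|x|},\qquad\langle\nu,g\rangle=\langle\sigma,\zeta e^{|x|}g\rangle,
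\end{equation*}
since multiplication by $\zeta e^{|x|}$ is bounded for $\|\cdot\|_*$.
\end{proof}

\subsection{Total variation on flat pieces}

Throughout the rest of this section, $\varepsilon=1/100$.

\begin{defn}
A finite subset of $\bR^2$ is \textbf{flat} if, in some orthonormal coordinates, it consists of points $x_i=(u_i,v_i)$ with $u_1<\dots<u_n$, whose slopes $m_i=(v_{i+1}-v_i)/(u_{i+1}-u_i)$ satisfy
\begin{equation*}
|m_i|\leq\varepsilon\ \text{ for all }i,\qquad\sum_i|m_i-m_{i-1}|\leq\varepsilon.
\end{equation*}
In particular a single point is flat.
\end{defn}

On a straight line, second differences of $Z\nu$ essentially recover $-2\nu$.
The next proof perturbs this observation.

\begin{lem}\label{lem:tv}
If $z\in S$, $0<r\leq\varepsilon$ and $S\cap B(z,2r)$ is flat, then $|\nu|(B(z,r))\leq C$.
\end{lem}

\begin{proof}
Let $\gamma$ be the polygon through the points $x_1,\dots,x_n$ of $S\cap B(z,2r)$, parametrized by arc length with $\gamma(s_i)=x_i$.
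Its length is at most $5r$.
For $1<i<n$ put
\begin{equation*}
\lambda_i(g)=\frac{g(x_{i+1})-g(x_i)}{s_{i+1}-s_i}-\frac{g(x_i)-g(x_{i-1})}{s_i-s_{i-1}}.
\end{equation*}
This is the difference of the means of $(g\circ\gamma)'$ over two adjacent edges.
So the sum of $|\lambda_i(g)|$ over the interior vertices of a subpolygon is at most the variation of $(g\circ\gamma)'$ on that subpolygon.

\emph{Second differences of the kernel.}
Fix $j$ and let $\varrho(s)=|\gamma(s)-x_j|$.
Then $\varrho'=\sgn(s-s_j)\cos\alpha$, where $\alpha(s)$ is the angle between the edge at $\gamma(s)$ and the line through $x_j$ and $\gamma(s)$.
We have $|\alpha|\leq2\varepsilon$, so $\varrho$ increases as we move away from $s_j$.
If $m(u)$ denotes the slope of the polygon, the slope of the line is $\int_0^1m(u_j+t(u-u_j))\,dt$.
On each side of $u_j$, its variation is at most that of $m$.
Hence $\alpha$, which vanishes near $s_j$, has variation at most $2\varepsilon$.
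It follows that
\begin{equation*}
\big(e^{-\varrho(s)}+|s-s_j|\big)'=\sgn(s-s_j)\,(1-e^{-\varrho}\cos\alpha)
\end{equation*}
has variation at most $5r+2\varepsilon\leq10\varepsilon$, and therefore
\begin{equation}\label{eq:diagonal}
\sum_{1<i<n}\big|\lambda_i(K(\cdot-x_j))+2\cdot\mathbf 1_{i=j}\big|\leq10\varepsilon.
\end{equation}

\emph{The distant part of $\nu$.}
Write $V(a)=|\nu|(B(z,a))$.
Let $r\leq a<b\leq2r$ and $P=r/(b-a)\geq1$.
Choose a smooth $\chi$ with $0\leq\chi\leq1$, equal to $1$ on $B(z,\frac{a+b}2)$, supported in $B(z,b)$, and with $|\nabla^j\chi|\leq C(b-a)^{-j}$ for $j\leq2$.
Let $U=Z((1-\chi)\nu)$.
For $x\in B(z,a)$,
\begin{equation*}
\nabla^2U(x)=\langle\nu,g\rangle,\qquad g(y)=(1-\chi(y))\nabla^2K(x-y).
\end{equation*}
On the support of $g$ we have $|y-z|\geq r$ and $|x-y|\geq|y-z|/(4P)$.
Thus $|\nabla^jg(y)|\leq CP^3|y-z|^{-1-j}$ for $j\leq2$, and $\|g(z+\cdot)\|_*\leq CP^3/r$.
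Also $|\nabla U(z)|\leq|\nabla Z\nu(z)|+V(b)$.
By Lemma \ref{lem:pointwise},
\begin{equation}\label{eq:far}
|\nabla^2U|\leq CP^3/r,\qquad|\nabla U|\leq CP^3+V(b)\qquad\text{on }B(z,a).
\end{equation}

\emph{Absorption.}
Since the distance from $z$ increases along the polygon in both directions, the points of $S\cap B(z,a)$ are the vertices of a subpolygon contained in $B(z,a)$.
Let $I$ index its interior vertices.
Its unit tangent has variation at most $\varepsilon$, so \eqref{eq:far} gives
\begin{equation*}
\sum_{i\in I}|\lambda_i(\varphi-U)|\leq CP^3+\varepsilon V(b).
\end{equation*}
On $S$ we have $\varphi-U=Z(\chi\nu)$, so by \eqref{eq:diagonal} the left side is at least $2\sum_{i\in I}|\nu_{x_i}|-10\varepsilon V(b)$.
The end vertices of the subpolygon have bounded weights by Lemma \ref{lem:pointwise}.
Altogether,
\begin{equation*}
V(a)\leq\tfrac1{16}V(b)+CP^3.
\end{equation*}
Applying this to the successive radii $(2-2^{-j})r$, we obtain
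$V(r)\leq16^{-k}V(2r)+C\sum_{j<k}16^{-j}8^{j+1}$.
Now let $k\to\infty$.
\end{proof}

\subsection{Level set of the potential}
\label{subsec:level}

So far $S$ was arbitrary.
Now assume that there is a \emph{nonnegative} measure $\mu$ on $S$ whose potential $h=Z\mu$ equals $1$ on $S$.
Its mass is at most $e^{2R}$.
Positivity makes $h$ semiconcave, a property also used in \cite{Dajani} to locate the support for disks and balls.

Fix a smooth $\chi_0$ supported in $B_1$ and equal to $1$ on $B_{1/2}$.
For $0<r\leq1$ define the smooth kernel $K_r$ by $K-K_r=(K-1)\chi_0(\cdot/r)$.
Then $K-K_r$ is supported in $B_r$, is $C$-Lipschitz and is $C/r$-semiconcave, and
\begin{equation}\label{eq:third}
|\nabla^3K_r(x)|\leq C(r+|x|)^{-2}e^{-|x|/2}.
\end{equation}
Put
\begin{equation}\label{eq:omega}
h_r=K_r*\mu,\qquad\beta_r(x)=\int\frac{r^2\,d\mu(y)}{(r+|x-y|)^2},\qquad\omega_r=\beta_r+r|\nabla^2h_r|.
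\end{equation}
We have $|\nabla^3h_r|\leq C\beta_r/r^2$, and the values of $\beta_r$ at points within distance $2r$ are comparable.
Hence
\begin{equation}\label{eq:harnack}
|x-z|\leq2r\quad\Rightarrow\quad\omega_r(x)\leq C\omega_r(z),\quad|\nabla h_r(x)-\nabla h_r(z)|\leq C\omega_r(z).
\end{equation}

The next lemma is a discrete form of the familiar fact that a noncritical level set of a semiconcave function is the graph of a semiconvex function.

\begin{lem}\label{lem:flat}
There is a constant $\Lambda$ with the following property.
If $z\in S$, $0<r\leq1$ and $S\cap B(z,2r)$ is not flat, then $|\nabla h_r(z)|\leq\Lambda\omega_r(z)$, and $|\nabla h|\leq C\omega_r(z)$ on $B(z,2r)$.
\end{lem}

\begin{proof}
Only the mass $\mu(B(z,3r))\leq16\beta_r(z)$ contributes to $h-h_r$ on $B(z,2r)$.
Together with \eqref{eq:harnack}, this shows that on $B(z,2r)$ the function $h(x)-\nabla h_r(z)\cdot x$ is $C\omega_r(z)$-Lipschitz and $C\omega_r(z)/r$-semiconcave, and that $|\nabla h-\nabla h_r(z)|\leq C\omega_r(z)$.
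So the second claim follows from the first.

Suppose that $a=|\nabla h_r(z)|>\Lambda\omega_r(z)$.
Choose coordinates $(u,v)$ with $\nabla h_r(z)=(0,a)$.
On $B(z,2r)$, the function $h/a-v$ is $\kappa$-Lipschitz and $\kappa/r$-semiconcave, where $\kappa=C/\Lambda$.
We take $\Lambda$ so large that $36\kappa\leq\varepsilon$.
As $h$ is constant on $S$, any two points of $S\cap B(z,2r)$ satisfy $|v-v'|\leq2\kappa|u-u'|$.
We may therefore order these points by $u$, and then $|m_i|\leq2\kappa$.

Consider three consecutive points, with $p=u_i-u_{i-1}$ and $q=u_{i+1}-u_i$.
Let $x^*=(u_i,v^*)$ lie on the segment from $x_{i-1}$ to $x_{i+1}$, so that
\begin{equation*}
v_i-v^*=\frac{pq}{p+q}(m_{i-1}-m_i).
\end{equation*}
Semiconcavity gives $h(x^*)\geq1-a\kappa pq/r$.
If $v_i>v^*$, the Lipschitz bound gives $h(x^*)\leq1-\frac a2(v_i-v^*)$.
Hence $m_{i-1}-m_i\leq2\kappa(p+q)/r$ in all cases.
The numbers $p+q$ sum to at most $8r$, so the total decrease of the slopes is at most $16\kappa$.
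Their total variation is then at most $32\kappa+4\kappa\leq\varepsilon$, and $S\cap B(z,2r)$ is flat.
\end{proof}

We now count the balls in which flatness fails.
What matters here is that the function $|x|^{-2}$ in \eqref{eq:third} misses integrability in the plane only by a logarithm.

\begin{lem}\label{lem:count}
Let $0<r\leq1$, and let $N\subset B_R$ be a set of points at mutual distances greater than $r/2$, at each of which $|\nabla h_r|\leq\Lambda\omega_r$.
Then
\begin{equation*}
\sum_{z\in N}\omega_r(z)\leq C\log(2/r).
\end{equation*}
\end{lem}

\begin{proof}
We first prove an inequality in the spirit of Kato's.
If $g$ is smooth on $\bR$, the functions $g,g',g''$ decay exponentially, and $\ell>0$, then
\begin{equation}\label{eq:kato}
\int_{\{|g|\leq\ell|g'|\}}|g'|\leq2^{3/2}\,\ell\int_\bR|g''|.
\end{equation}
Indeed, let $J=(g^2+\ell^2g'^2)^{1/2}$.
The function $gg'/J$, defined as $0$ where $J=0$, is Lipschitz and tends to $0$ at infinity.
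Its derivative vanishes almost everywhere on $\{J=0\}$ and equals $(\ell^2g'^4+g^3g'')/J^3$ elsewhere.
Therefore $\int_{\{J>0\}}\ell^2g'^4/J^3\leq\int|g''|$.
Where $|g|\leq\ell|g'|$ we have $J\leq\sqrt2\,\ell|g'|$, which gives \eqref{eq:kato}.

The balls $B(z,r/4)$, $z\in N$, are disjoint.
By \eqref{eq:harnack} there is a constant $C_1$ such that they lie in $\Omega=\{x\in B_{R+1}:|\nabla h_r(x)|\leq C_1\omega_r(x)\}$, and
\begin{equation*}
\sum_{z\in N}\omega_r(z)\leq Cr^{-2}\int_\Omega\omega_r.
\end{equation*}
The part of $\Omega$ where $r|\nabla^2h_r|\leq\beta_r$ contributes at most $2\int_{B_{R+1}}\beta_r\leq Cr^2\log(2/r)$ to the integral.
At any other point of $\Omega$, let $\partial_i\partial_jh_r$ be an entry of the Hessian of largest absolute value.
Then $\omega_r\leq4r|\partial_i\partial_jh_r|$, and so $|\partial_jh_r|\leq\ell|\partial_i\partial_jh_r|$ with $\ell=4C_1r$.
For each pair $(i,j)$, apply \eqref{eq:kato} to $g=\partial_jh_r$ on every line parallel to the $i$-th axis.
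By Fubini's theorem and \eqref{eq:third}, the remaining contribution is at most
\begin{equation*}
Cr\ell\int_{\bR^2}|\nabla^3h_r|\leq Cr^2\log(2/r).\qedhere
\end{equation*}
\end{proof}

\begin{lem}\label{lem:force}
If the points of $S$ are at mutual distances at least $\rho\in(0,1/2]$, then
\begin{equation*}
\sum_{x\in S}|\nu_x|\,|\nabla h(x)|\leq C\log^2(1/\rho).
\end{equation*}
\end{lem}

\begin{proof}
Let $r_k=2^{-k}\varepsilon$.
Let $S_k$ consist of the points $x\in S$ for which $k$ is the least nonnegative integer such that $S\cap B(x,2r_k)$ is flat.
A single point is flat, so the sets $S_k$ with $k\leq C\log(1/\rho)$ partition $S$.
Choose a maximal subset $N_k\subset S_k$ with mutual distances greater than $r_k$.
The balls $B(z,r_k)$, $z\in N_k$, cover $S_k$, and Lemma \ref{lem:tv} applies to each.
Hence
\begin{equation*}
\sum_{x\in S_k}|\nu_x|\,|\nabla h(x)|\leq C\sum_{z\in N_k}\ \sup_{B(z,r_k)}|\nabla h|.
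\end{equation*}
For $k=0$ this is at most $C$, since $\#N_0$ and $|\nabla h|$ are bounded.
For $k\geq1$, flatness fails at each $z\in N_k$ for $r=r_{k-1}$.
By Lemmas \ref{lem:flat} and \ref{lem:count}, the right side is then at most $C\sum_{z\in N_k}\omega_r(z)\leq Ck$.
Summing over $k$ proves the lemma.
\end{proof}

\subsection{General compact sets}

\begin{prop}[Planar stability]\label{prop:plane}
Let $A,B\subset B_R\subset\bR^2$ be compact, with $d_H(A,B)\leq\delta$ and $0<\delta\leq1/2$.
Then for every $\varphi\in C^2(\bR^2)$,
\begin{equation*}
|\langle\wgp(A)-\wgp(B),\varphi\rangle|\leq C\,\|\varphi\|_{C^2}\,\delta\log^2(1/\delta),
\end{equation*}
where $C$ depends only on $R$.
\end{prop}

\begin{proof}
Assume $\|\varphi\|_{C^2}\leq1$.
Take a $\delta^2$-net of each set, and pair each point of a net with a nearest point of the other set.
This gives $n\leq C\delta^{-4}$ pairs $(a_i,b_i)\in A\times B$ with $|a_i-b_i|\leq\delta$, such that $\{a_i\}$ is $\delta^2$-dense in $A$ and $\{b_i\}$ is $\delta^2$-dense in $B$.
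Let $\xi_1,\dots,\xi_n$ be independent and uniform in $B(0,\delta^2)$, and put
\begin{equation*}
x_i(t)=a_i+t(b_i-a_i)+\xi_i,\qquad X_t=\{x_1(t),\dots,x_n(t)\}\subset B_{R+1}\qquad(0\leq t\leq1).
\end{equation*}
If $i\neq j$ and $|x_i(t)-x_j(t)|<\rho$ for some $t$, then $\xi_i$ lies within $\rho$ of a line determined by $\xi_j$.
This has probability at most $2\rho/\delta^2$.
With $\rho=\delta^2/(4n^2)\geq c\delta^{10}$, we can therefore fix the $\xi_i$ so that the points stay at mutual distances at least $\rho$ for all $t$.

We have $d_H(A,X_0)\leq2\delta^2$ and $d_H(B,X_1)\leq2\delta^2$.
By Proposition \ref{prop:So} and \eqref{eq:duality}, applied to a cutoff of $\varphi$, replacing $A,B$ by $X_0,X_1$ changes the integrals by at most $C\delta$.

Let $w_i(t)$ be the mass of $\mu=\wgp(X_t)$ at $x_i(t)$.
These are the coordinates of the vector in Lemma \ref{lem:qp} for $Z(t)=(K(x_i-x_j))_{i,j}$ and $g=\mathbf 1$.
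Fix a time at which the conclusion of that lemma holds, and let $S=\supp\mu$ and $\nu=\wg(S;\varphi)$.
Both $\dot w$ and $\nu$ vanish off $S$, so
\begin{equation*}
\sum_i\dot w_i\,\varphi(x_i)=\sum_i\nu_{x_i}(Z\dot w)_i=-\sum_{i,j}\nu_{x_i}w_j\,\nabla K(x_i-x_j)\cdot(\dot x_i-\dot x_j).
\end{equation*}
Since $\nabla K$ is odd,
\begin{equation*}
\frac d{dt}\langle\wgp(X_t),\varphi\rangle
=\sum_{x_i\in S}\Big(w_i\nabla\varphi(x_i)-w_i\nabla Z\nu(x_i)-\nu_{x_i}\nabla Z\mu(x_i)\Big)\cdot\dot x_i.
\end{equation*}
Here $|\dot x_i|\leq\delta$ and $\sum_iw_i\leq C$.
The first two terms contribute at most $C\delta$ by Lemma \ref{lem:pointwise}.
The third contributes at most $C\delta\log^2(1/\rho)\leq C\delta\log^2(1/\delta)$ by Lemma \ref{lem:force}, which applies because $\mu\geq0$ and $Z\mu=1$ on $S$.
Integration over $t$ gives the result.
\end{proof}

Below, $C^\alpha$ means $C^{0,\alpha}$ for $0<\alpha\leq1$ and $C^{1,\alpha-1}$ for $1<\alpha\leq2$.

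\begin{cor}\label{cor:holder}
For $A,B,\delta$ as in Proposition \ref{prop:plane} and $0<\alpha\leq2$,
\begin{equation*}
|\langle\wgp(A)-\wgp(B),\varphi\rangle|\leq C\,\|\varphi\|_{C^\alpha}\,\delta^{\alpha/2}\log^\alpha(1/\delta).
\end{equation*}
In particular, the maximizing probability measures of $A$ and $B$ are at $1$-Wasserstein distance at most $C\sqrt\delta\log(1/\delta)$.
\end{cor}

\begin{proof}
Let $\|\varphi\|_{C^\alpha}\leq1$, and convolve $\varphi$ with an even mollifier of width $\eta=\sqrt\delta\log(1/\delta)<1$.
The result is uniformly within $C\eta^\alpha$ of $\varphi$ and has $C^2$ norm at most $C\eta^{\alpha-2}$.
Proposition \ref{prop:plane} gives the first claim.
The second follows by Kantorovich--Rubinstein duality from the case $\alpha=1$, which also bounds the difference of the total masses.
\end{proof}

For comparison, the same mollification applied to Proposition \ref{prop:So} gives only $\delta^{1/3}$ for the Wasserstein distance.

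\section{Optimality of the exponents}
\label{sec:optimality}

The examples are built from a circle or a $2$-sphere.
Let $m\in\{1,2\}$, and let $\Sigma$ be the sphere of radius $a$ about the origin in an $(m+1)$-dimensional subspace of $\bR^d$.
By symmetry, $\wgp(\Sigma)$ is a multiple of the uniform measure.
Put
\begin{equation*}
H=Z\wgp(\Sigma),\qquad\vartheta_1(s)=s^2\log(1/s),\qquad\vartheta_2(s)=s^2.
\end{equation*}
From now on, constants may depend on $\Sigma$.

\begin{lem}\label{lem:sphere}
There is $\kappa>0$ such that for all $x\in\Sigma$ and $v\in\bR^d$ with $|v|\leq1/2$,
\begin{equation*}
H(x+v)\geq1-\kappa\,x\cdot v-C\vartheta_m(|v|).
\end{equation*}
\end{lem}

\begin{proof}
We have $|K(\xi+v)-K(\xi)-\nabla K(\xi)\cdot v|\leq C\min\{|v|,|v|^2/|\xi|\}$.
Put $\xi=x-y$ and integrate in $y$ against $\wgp(\Sigma)$.
The right side has integral at most $C\vartheta_m(|v|)$, and $H(x)=1$.
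By symmetry $\nabla H(x)=-\kappa x$.
Finally $\kappa>0$, because $x\cdot(x-y)>0$ for $y\in\Sigma\setminus\{x\}$.
\end{proof}

\subsection{Planar case}

Translating a single point shows that no exponent above $1$ is possible for a nonconstant test function.
The exponent in Corollary \ref{cor:holder} is also optimal for every $\alpha$.

\begin{ex}\label{ex:polygon}
Let $\Sigma\subset B_R\subset\bR^2$ be a circle of radius $a\leq1$, and $P_N\subset\Sigma$ the vertex set of a regular $N$-gon.
Put $A=(1-\delta)\Sigma$ and $B=A\cup P_N$, so that $d_H(A,B)\leq\delta$.

On $\Sigma$ and on $A$, the potential $Z\wgp(P_N)$ is a $C$-semiconcave function of the angle $\theta$ with period $2\pi/N$.
Expanding at a minimum shows that its oscillation on each circle is at most $CN^{-2}$.
Its angular mean is $H\cdot\magnp(P_N)/\magnp(\Sigma)$, and it equals $1$ on $P_N$.
By Lemma \ref{lem:sphere}, for small $\delta$ it is at least $1+c\delta-CN^{-2}$ on $A$.
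So for $N=\lceil C'\delta^{-1/2}\rceil$ with $C'$ large, \eqref{eq:absorb} gives $\wgp(B)=\wgp(P_N)$.

Let $\varphi=N^{-\alpha}\zeta(|x|)\cos N\theta$, where $\zeta\in C_c^\infty(0,\infty)$ is fixed and equals $1$ near $a$.
Then $\|\varphi\|_{C^\alpha}\leq C$ and $\langle\wgp(A),\varphi\rangle=0$, while $\langle\wgp(B),\varphi\rangle\geq N^{-\alpha}\geq c\delta^{\alpha/2}$.
\end{ex}

\subsection{Higher-dimensional case}

In $\bR^3$, a level surface of the potential has room for two close parallel circles on which the gradient is not small.
A much smaller change of their radii then moves all the mass from one circle to the other.

\begin{prop}\label{prop:lower}
Let $d\geq3$, and let $\varphi\in C^1(\bR^d)$ be nonconstant on $B_R$.
There is $c>0$ such that for every sufficiently small $\delta$ there are compact sets $A_\pm\subset B_R$ with $d_H(A_+,A_-)\leq\delta$ and
\begin{equation*}
\langle\wgp(A_+)-\wgp(A_-),\varphi\rangle\geq
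\begin{cases}
c\sqrt{\delta/\log(1/\delta)}&(d=3),\\
c\sqrt\delta&(d\geq4).
\end{cases}
\end{equation*}
\end{prop}

\begin{proof}
Move the origin to an interior point of the given ball where $\nabla\varphi\neq0$.
There are a unit vector $e$ and $0<a\leq1$ such that $B(0,2a)$ lies in the given ball and $e\cdot\nabla\varphi\geq c_0>0$ on $B(0,2a)$.
Take $\Sigma\subset e^\perp$ of radius $a$, with $m=1$ if $d=3$ and $m=2$ if $d\geq4$.
Let $\eta=c_1\sqrt{\delta/\log(1/\delta)}$ in the first case and $\eta=c_1\sqrt\delta$ in the second, and put
\begin{equation*}
A_\pm=(\Sigma\pm\eta e)\cup\big((1-\delta)\Sigma\mp\eta e\big).
\end{equation*}
Then $d_H(A_+,A_-)\leq\delta$.
For $x\in\Sigma$ and $v=-\delta x\mp2\eta e$, Lemma \ref{lem:sphere} gives
\begin{equation*}
H(x+v)\geq1+\kappa a^2\delta-C\vartheta_m(3\eta)\geq1,
\end{equation*}
provided $c_1$ is a small constant and $\delta$ is small.
By \eqref{eq:absorb}, $\wgp(A_\pm)=\wgp(\Sigma\pm\eta e)$.
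The difference of the integrals is therefore
\begin{equation*}
\int\big(\varphi(x+\eta e)-\varphi(x-\eta e)\big)\,d\wgp(\Sigma)(x)\geq2c_0\eta.\qedhere
\end{equation*}
\end{proof}

\section{Application to invariants of periodic time series}
\label{sec:series}

We use the setting of \cite[\S4.1]{So}.
Given a continuous $T$-periodic signal $\bs$, a lag $\tau$ and a dimension $d$, the \textbf{delay curve} $E(\bs)$ is the image of
\begin{equation*}
E_\bs(t)=\big(\bs(t),\,\bs(t+\tau),\,\dots,\,\bs(t+(d-1)\tau)\big).
\end{equation*}
A \textbf{sample} with frequency $f$ and noise level $\delta\leq1$ is a sequence $\hat\bs=(s_1,\dots,s_n)$ with $|s_k-\bs(t^o+k/f)|\leq\delta$ for some phase $t^o$.
We require $f\tau\in\bZ$ and $n/f-(d-1)\tau\geq T$.
Let $E(\hat\bs)$ be the set of vectors $(s_k,s_{k+f\tau},\dots,s_{k+(d-1)f\tau})$.
Their starting times leave gaps of length at most $1/f$ in $\bR/T\bZ$.
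The error of the m.d.\ weighting integral is
\begin{equation*}
\mathrm{Err}(\hat\bs,\varphi)=\big|\langle\wgp(E(\hat\bs))-\wgp(E(\bs)),\varphi\rangle\big|.
\end{equation*}
For Lipschitz $\bs$, put $\Delta=\delta+\|\bs'\|_{\infty}f^{-1}$.
Then $d_H(E(\hat\bs),E(\bs))\leq\sqrt d\,\Delta$, which gives the rate $O(\Delta^{1/2})$ of \cite[Proposition 26]{So}.
Proposition \ref{prop:plane} immediately gives more.

\begin{cor}[Two delay coordinates]\label{cor:series}
If $d=2$ and $0<\Delta\leq1/4$, then
$\mathrm{Err}(\hat\bs,\varphi)\leq C\|\varphi\|_{C^2}\,\Delta\log^2(1/\Delta)$,
where $C$ depends only on a bound for $|\bs|$.
\end{cor}

The delay curve may cross or retrace itself in any manner here.
With three coordinates, no uniform exponent above $1/2$ is possible, however smooth the signals are.

\begin{prop}[Three delay coordinates]\label{prop:retrace}
Let $d=3$, $\tau=2\pi/3$ and $\varphi(x)=x_1$.
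For every sufficiently small $\delta$ there are smooth $40\pi$-periodic signals $\bs_\pm$, with derivatives of each order bounded independently of $\delta$, such that $\|\bs_+-\bs_-\|_\infty\leq\delta$ and
\begin{equation*}
\langle\wgp(E(\bs_+))-\wgp(E(\bs_-)),\varphi\rangle\geq c\sqrt{\delta/\log(1/\delta)}.
\end{equation*}
\end{prop}

An exact sample of $\bs_-$ is a sample of $\bs_+$ with noise level $\delta$, so this error persists as $f\to\infty$.
The signals consist of two nearly equal bursts of oscillation on slightly different baselines, which produce the two circles of Proposition \ref{prop:lower}.
If the delay curve stays away from itself, the square root disappears in every dimension.

\begin{prop}[Embedded delay curves]\label{prop:embedded}
Suppose that $\bs$ is $C^2$ and that $E_\bs:\bR/T\bZ\to\bR^d$ is injective with nonvanishing derivative.
Then
\begin{equation*}
\mathrm{Err}(\hat\bs,\varphi)\leq C\|\varphi\|_{C^2}\,(\delta+f^{-2}),
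\end{equation*}
where $C$ depends only on $\bs$, $\tau$ and $d$.
\end{prop}

Neither term can be improved.
A constant error $\delta$ translates $E(\hat\bs)$ and changes the integral of $x_1$ by at least $\delta$.
For $\bs(t)=\cos t$, $d=2$, $\tau=\pi/2$ and $f=N/2\pi$ with $4\mid N$, an exact sample gives a regular $N$-gon $P_N$ in the unit circle $\Sigma$.
Then $1/\magnp(P_N)$ is the trapezoidal sum for
$1/\magnp(\Sigma)=\frac1{2\pi}\int_0^{2\pi}e^{-2\sin(\theta/2)}\,d\theta$.
The integrand has different derivatives at the two endpoints, so by the Euler--Maclaurin formula the error for $\varphi=1$ has exact order $f^{-2}$.

\section{Conclusion}
\label{sec:conclusion}

For a nonconstant smooth test function on a ball in $\bR^d$, the supremum of the H\"older exponents of the m.d.\ weighting integral is $1$ when $d\leq2$ and $1/2$ when $d\geq3$.
The number of delay coordinates therefore affects how much noise the invariants of \cite{So} tolerate in the worst case.

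The exponents are exact, but two logarithmic questions remain open.
We do not know whether the factor $\log^2(1/\delta)$ in the plane can be removed.
In dimension $3$, the upper and lower bounds differ by a factor $\sqrt{\log(1/\delta)}$, whereas for $d\geq4$ they agree up to constants.
We have also made no attempt to optimize the dependence on $R$.

\appendix

\section{Proofs of the propositions on time series}
\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:retrace}]
Let $y_j=\cos(t+j\tau)$ for $j=0,1,2$.
The vector $y=(y_0,y_1,y_2)$ traces the circle $\Sigma$ of radius $\sqrt{3/2}$ orthogonal to $\mathbf 1=(1,1,1)$.
Put $t_0=8\pi/3$.
Let $\chi$ be smooth, even, $40\pi$-periodic and nonincreasing on $[0,20\pi]$, with $\chi=1$ on $[0,t_0-0.1]$ and $\chi=0$ on $[t_0,20\pi]$.
We claim that the numbers $b_j=1-\chi(t+j\tau)$ satisfy
\begin{equation}\label{eq:cone}
\sum_jb_jy_j^2\geq\tfrac19\max_jb_j.
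\end{equation}
This is clear if $b_0=b_1=b_2$.
Otherwise, by periodicity and the symmetry $t\mapsto-t-2\tau$, we may assume that $0\leq t+\tau\leq4\pi$, so that $b_2=\max_jb_j>0$.
If $t+2\tau\leq t_0+\tau$, then $|t+2\tau-3\pi|\leq\pi/3+0.1$, and $|y_2|\geq1/3$.
If not, then $b_1=b_2=1$ and $y_1^2+y_2^2\geq1/2$.
This proves \eqref{eq:cone}.

Fix a smooth function $k$ with $|k|\leq1$, $k(t+20\pi)=-k(t)$ and $k=1$ on $[-5\pi,5\pi]$.
Let $\epsilon$ and $c_1$ be small constants, $\delta<\epsilon$, and $\eta=c_1\sqrt{\delta/\log(1/\delta)}$.
Define
\begin{gather*}
p(t)=\epsilon-\epsilon\chi(t)-(\epsilon-\delta)\chi(t+20\pi),\\
\bs_+(t)=(1-p(t))\cos t+\eta k(t),\qquad\bs_-(t)=(1-p(t+20\pi))\cos t+\eta k(t).
\end{gather*}
Then $|\bs_+-\bs_-|\leq\delta$, and the derivative bounds are clear.
Since $\chi=k=1$ on an interval longer than $2\pi+2\tau$, the curve $E(\bs_+)$ contains $\Sigma+\eta\mathbf 1$.
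In general $E_{\bs_+}(t)=y+\eta\mathbf 1+v$, where
\begin{equation*}
v=-(p_jy_j)_j+v',\qquad p_j=p(t+j\tau)\in[0,\epsilon],\qquad v'=\eta\,\big(k(t+j\tau)-1\big)_j.
\end{equation*}
Let $\bar p=\max_jp_j$.
There are three cases.
\begin{itemize}
\item Some $\chi(t+j\tau)$ is positive.
Then $p_j=\epsilon b_j$ and $v'=0$.
\item Some $\chi(t+20\pi+j\tau)$ is positive.
Then $p_j=\delta+(\epsilon-\delta)b_j$, with $b_j$ taken at time $t+20\pi$.
Here $\bar p\geq\delta$, and $v'=-2\eta\mathbf 1$ is orthogonal to $y$.
\item Otherwise $p_j=\epsilon$ for all $j$, and $|v'|\leq4\eta$.
\end{itemize}
In each case $\sum_jp_jy_j^2\geq\bar p/9$, by \eqref{eq:cone} and $|y|^2=3/2$.
Lemma \ref{lem:sphere} gives
\begin{equation*}
H(y+v)\geq1+\frac\kappa9\,\bar p-C\vartheta_1(\bar p)-\kappa\,y\cdot v'-C\vartheta_1(|v'|).
\end{equation*}
Choose $\epsilon$ so that $C\vartheta_1(\bar p)\leq\kappa\bar p/18$ for $\bar p\leq\epsilon$.
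Then choose $c_1$ so that $C\vartheta_1(4\eta)\leq\kappa\delta/18$ for small $\delta$.
For small $\delta$, the right side is at least $1$ in all three cases.
By \eqref{eq:absorb}, $\wgp(E(\bs_+))=\wgp(\Sigma+\eta\mathbf 1)$.

The signal $\bs_-(\cdot+20\pi)$ is $\bs_+$ with $\eta$ replaced by $-\eta$.
The same argument gives $\wgp(E(\bs_-))=\wgp(\Sigma-\eta\mathbf 1)$.
The two integrals of $x_1$ differ by $2\eta\,\magnp(\Sigma)\geq2\eta$.
\end{proof}

\begin{lem}\label{lem:curve}
Let $\Gamma\subset\bR^d$ be an embedded closed $C^2$ curve.
For every finite $S\subset\Gamma$, the total variation of $\wg(S;\varphi)$ is at most $C\|\varphi\|_{C^2}$, where $C$ depends only on $\Gamma$.
\end{lem}

\begin{proof}
Assume $\|\varphi\|_{C^2}\leq1$, and let $V$ be the total variation of $\nu=\wg(S;\varphi)$.
Then $\|\nu\|_\cW^2=\langle\nu,\varphi\rangle\leq V$.
Parametrize $\Gamma$ by arc length as $\gamma$, and for $x=\gamma(t)$ let $\varrho(s)=|\gamma(s)-x|$.
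The derivative of $e^{-\varrho}$ jumps by $-2$ at $s=t$.
Elsewhere the second derivative is $k(\gamma(s),x):=(\varrho'^2-\varrho'')e^{-\varrho}$, where
\begin{equation*}
\varrho''=\frac{1-\varrho'^2}\varrho+\frac{\gamma(s)-x}\varrho\cdot\gamma''(s).
\end{equation*}
The unit vector $(\gamma(s)-x)/\varrho$ equals $\pm\gamma'(s)+O(|s-t|)$, and $\gamma'\cdot\gamma''=0$.
Hence $1-\varrho'^2=O(|s-t|^2)$ and $\varrho''=O(|s-t|)$, so $k$ extends continuously to $\Gamma\times\Gamma$.
Approximate $k$ uniformly by a polynomial, with error at most $1/\mathrm{length}(\Gamma)$.
Applying \eqref{eq:duality} to a cutoff of this polynomial, we get
\begin{equation*}
\int\Big|\sum_{x\in S}k(\gamma(s),x)\,\nu_x\Big|\,ds\leq V+C\|\nu\|_\cW\leq V+C\sqrt V.
\end{equation*}

The function $\psi=(\varphi-Z\nu)\circ\gamma$ vanishes at each $x\in S$, where $\psi'$ jumps by $2\nu_x$.
On an arc between consecutive points of $S$, the derivative $\psi'$ has a zero by Rolle's theorem.
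So the absolute values of its limits at the two ends sum to at most the integral of $|\psi''|$ over the open arc.
Summing over the arcs gives $2V\leq C+V+C\sqrt V$, and hence $V\leq C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embedded}]
Let $\Gamma=E(\bs)$, and let $P\subset\Gamma$ be the set of exact delay vectors at the sampled starting times.
Then $d_H(P,E(\hat\bs))\leq\sqrt d\,\delta$.
Move each atom of $\wgp(E(\hat\bs))$ to a nearest point of $P$, and call the resulting measure $\mu$.
This changes the integral of $\varphi$ by at most $C\|\varphi\|_{C^2}\delta$.
Since $K$ is Lipschitz,
\begin{equation*}
Z\mu\geq1-C\delta\ \text{ on }P,\qquad|Z\mu-1|\leq C\delta\ \text{ on }\supp\mu.
\end{equation*}
The function $Z\mu\circ E_\bs$ is $C$-semiconcave, and the starting times leave gaps of length at most $1/f$.
Hence $Z\mu\geq1-C(\delta+f^{-2})$ on all of $\Gamma$.

Let $F$ be finite with $P\subset F\subset\Gamma$.
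Define $g$ on $F$ by $g=Z\mu$ on $\supp\mu$ and $g=\min\{Z\mu,1\}$ elsewhere, so that $|1-g|\leq C(\delta+f^{-2})$.
Apply Lemma \ref{lem:qp} to the fixed matrix $(K(x-y))_{x,y\in F}$ and the vectors $g+t(\mathbf 1-g)$.
Then $w(0)=\mu$ and $w(1)=\wgp(F)$, and for almost every $t$,
\begin{equation*}
\frac d{dt}\langle w(t),\varphi\rangle=\big\langle\wg(\supp w(t);\varphi),\,1-g\big\rangle,
\end{equation*}
with the value $0$ if the support is empty.
By Lemma \ref{lem:curve},
\begin{equation*}
|\langle\wgp(F)-\mu,\varphi\rangle|\leq C\|\varphi\|_{C^2}(\delta+f^{-2}).
\end{equation*}
As $d_H(F,\Gamma)\to0$, the measures $\wgp(F)$ have bounded mass and converge to $\wgp(\Gamma)$ in $\|\cdot\|_\cW$ by Proposition \ref{prop:So}.
They therefore converge weakly, and the inequality passes to the limit.
\end{proof}

\end{document}
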